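# Minimal dissipated work for finite-time quenches in random Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sudden quench between two large independent random Hamiltonians, the initial and final energies are statistically independent. We ask how far driving can correlate them, and hence how little work must be dissipated. We treat orthogonal, unitary and symplectic invariant ensembles with arbitrary bounded spectra, and send the matrix dimension to infinity first.

After $m$ pulses of each Hamiltonian, the maximal correlation of the two energies is at most $m/(m+1)$. This holds for any pulse durations, any additional gates independent of the two Hamiltonians, and any maximally mixed ancilla. The constant is optimal. For two identically distributed Gaussian Hamiltonians at fixed nonzero, finite temperature, driven by finitely many bounded control fields, the least work dissipated in time $\tau$ is $\tau^{-1+o(1)}$. No such protocol therefore improves on the exponent of slow driving.

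A pure ancilla of dimension $d\le m$ changes the law for pulses. In the Gaussian case, the least value of the mean square work plus the probability of not restoring the ancilla is $(md)^{-1+o(1)}$.

## I. Introduction

The work done on a closed quantum system is usually defined through two energy measurements, one before and one after the driving [1]. Its mean exceeds the free energy difference by the dissipated work. A central task of finite-time thermodynamics is to make this excess small with limited time and limited control.

Random matrix theory (RMT) offers a model in which to pose this problem for chaotic systems. Arrais *et al.* [2], following Ref. [3], computed the work characteristic function for a sudden quench between two independent Gaussian Hamiltonians (see also Ref. [4]). Their formula factorizes, which says that the system forgets its initial energy. At the other extreme, linear response predicts that a slow ramp of duration $\tau$ dissipates work of order $1/\tau$ [5,6].

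Linear response says nothing about echo sequences, rapid switching or optimized pulses. Exact counterdiabatic terms become singular in chaotic systems [7], but approximate ones can be engineered [8], and the time-energy uncertainty relation suggests a floor of order $1/\tau^2$ only. Optimal protocols have been studied for very fast driving [9] and for controls with a Lie-algebraic structure [10]. Times for state-to-state transfer with a random control Hamiltonian are studied in Ref. [11]. These works do not decide whether the $1/\tau$ law can be beaten in a chaotic system.

The closest result known to us concerns an integrable model. On the Ising ring, $m$ rounds of alternating pulses leave a residual energy of at least $1/(2m+2)$ per bond. This was observed numerically in Ref. [12] and derived in Ref. [13]. That model splits into $2\times2$ blocks. It is equivalent to the special case of our problem in which each Hamiltonian has two equally degenerate levels and there are no gates or ancillas.

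Here we prove a sharp bound for arbitrary spectra, where no such splitting exists. We deduce that the exponent of the $1/\tau$ law is optimal among all protocols with finitely many bounded control fields, including those that reverse the sign of the Hamiltonian. We also determine how much a pure ancilla helps when pulses are counted. All results concern the limit of large dimension, taken before the limit of long protocols.

Section II fixes the setting. The lower bounds are stated and proved in Sec. III, and Sec. IV compares them with explicit protocols. Section V concludes, and the Appendix contains the construction for a pure ancilla.

## II. Background

### A. Work statistics

Let $H$ and $\tilde H$ be the initial and final Hamiltonians, with spectral distributions $\mu$ and $\tilde\mu$, neither of them a point mass. The system may be coupled to an ancilla of dimension $d$, whose Hamiltonian vanishes at the start and at the end. Until Sec. IV C the ancilla starts maximally mixed.

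We write $\operatorname{tr}$ for the normalized trace and $\|X\|_2^2=\operatorname{tr}X^*X$. A process $U$ defines a joint law $\nu$ of the two measured energies at infinite temperature,

$$\int f(E)g(\tilde E)\,d\nu=\operatorname{tr}\big[f(H)\,U^*g(\tilde H)U\big].$$

Its marginals are $\mu$ and $\tilde\mu$. At inverse temperature $\beta$ the joint law is $\varrho(E)\,d\nu$, where $\varrho(E)=e^{-\beta E}/Z(\beta)$ and $Z(\beta)=\int e^{-\beta E}d\mu$. The work $w=\tilde E-E$ has characteristic function $G(u)=\int\varrho(E)e^{iuw}d\nu$. The formula of Ref. [2] corresponds to $\nu=\mu\otimes\tilde\mu$.

We measure the departure from that formula by the maximal correlation

$$R=\sup\int\phi(E)\psi(\tilde E)\,d\nu,$$

taken over bounded real functions of mean zero and variance one. A sudden quench has $R=0$. An ideal adiabatic process, in which $\tilde E$ is a function of $E$, has $R=1$.

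Suppose that $\mu=\tilde\mu$. The free energy difference vanishes, so the dissipated work is $W=\langle w\rangle$. Jensen's inequality gives

$$\beta W\ge-2\log\int\sqrt{\varrho(E)\varrho(\tilde E)}\,d\nu .$$

The function $\sqrt\varrho$ has mean square one and squared mean $Z(\beta/2)^2/Z(\beta)$. Hence

$$W\ge\frac{2(1-R)}{\beta}\left[1-\frac{Z(\beta/2)^2}{Z(\beta)}\right].\tag{1}$$

For the Gaussian ensembles we take $\mu=\tilde\mu$ to be the semicircle law on $[-2,2]$, so that $Z(\beta)=I_1(2\beta)/\beta$. A different center or width of $\tilde H$, as allowed in Ref. [2], only rescales the excess over the adiabatic work.

If $F'=\varrho$, then $\int[F(\tilde E)-F(E)]\,d\nu=0$. In the Gaussian case, Taylor's formula therefore gives

$$W\le\tfrac12\beta e^{2\beta}\langle w^2\rangle_0,\qquad \langle w^2\rangle_0=\|\tilde HU-UH\|_2^2,\tag{2}$$

where the subscript $0$ refers to $\beta=0$.

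### B. Driving protocols

A *pulse sequence* is a finite product of unitaries of three kinds:

1. An $H$-pulse is $f(H)$, where $f$ is any function with values in the $d\times d$ unitary matrices. An example is $e^{-itH}$ with any real $t$.
2. An $\tilde H$-pulse is defined in the same way.
3. A gate is any unitary on system and ancilla that does not depend on the draws of $H$ and $\tilde H$. Gates are not counted.

A *timed protocol* is the evolution over $[0,\tau]$ generated by

$$a_0(t)\otimes1+\sum_{l=1}^q a_l(t)\otimes K_l .\tag{3}$$

The $K_l$ are fixed self-adjoint polynomials in $H$, $\tilde H$ and matrices independent of the draws. They may include the nested commutators used in counterdiabatic driving. The controls $a_l(t)$ are measurable Hermitian $d\times d$ matrices, with $\|a_l(t)\|\le1$ for $l\ge1$ and $a_0$ integrable. Ordinary classical driving is the case $d=1$.

### C. Basic tools from RMT

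We take $H$ and $\tilde H$ to be independent and invariant under the orthogonal, unitary or symplectic group. Almost surely, their norms stay bounded and their spectral distributions converge as the dimension $N$ grows. The other matrices in a protocol have bounded norms and convergent joint moments.

The three families are then almost surely asymptotically free [14,15]. **We work throughout in this free limit.** It gives the $N\to\infty$ work statistics of a single draw whenever the pulse functions are continuous almost everywhere for the limiting laws. For timed protocols with fixed $\tau$ and $d$, truncating the Dyson series shows that the convergence is uniform in the controls. These controls may thus be optimized with full knowledge of the draws.

Let $\mathcal A_1$ and $\mathcal A_2$ be the algebras of bounded measurable functions of $H$ and $\tilde H$. Let $\mathcal A_3$ be the $*$-algebra generated by the other matrices, and let $\mathcal M$ consist of finite sums of products of elements of the three.

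A *letter of type $i$* is a traceless element of $\mathcal A_i$. A *word* is a product of letters in which neighbors have different types, and $1$ is the empty word. Words span $\mathcal M$. For the inner product $\langle x,y\rangle=\operatorname{tr}x^*y$, freeness gives

$$\langle c_1\cdots c_k,\;c'_1\cdots c'_{k'}\rangle=\delta_{kk'}\prod_j\langle c_j,c'_j\rangle,\tag{4}$$

and letters of different types are orthogonal.

For rows and matrices over $\mathcal M$ we sum the inner products of the entries. A $d\times d$ matrix thus has $\langle X,X\rangle=d\|X\|_2^2$.

Let $\mathcal F_i$ be the closed span of the words that do not begin with type $i$, including the empty word, and let $Q_i$ project onto it. Let $\mathcal R_i$ be the space of rows of length $d$ with entries in $\mathcal F_i$. Two properties follow directly from the definitions.

* **(P1)** If $a$ is a letter of type $i$, then $a\mathcal F_i\perp\mathcal F_i$.
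* **(P2)** Right multiplication by an element of $\mathcal A_l$ preserves $\mathcal F_i$ if $l\ne i$. It preserves the traceless part of $\mathcal F_i$ if $l=i$.

## III. RMT approach to the dissipated work

Our main results are the following. Both hold in the limit of Sec. II C, with a maximally mixed ancilla of any dimension.

**Theorem 1.** *Every pulse sequence with $m$ $H$-pulses and $\tilde m$ $\tilde H$-pulses satisfies*

$$R\le\sqrt{\frac{m}{m+1}\,\frac{\tilde m}{\tilde m+1}}.\tag{5}$$

For $m=\tilde m=0$ this is the factorization found in Ref. [2]. For the Gaussian ensembles and $m=\tilde m$, Eq. (1) gives

$$W\ge\frac{2}{\beta(m+1)}\left[1-\frac{4I_1(\beta)^2}{\beta I_1(2\beta)}\right].$$

**Theorem 2.** *Fix $K_1,\dots,K_q$. There is a constant $C$, independent of $d$ and of the controls, such that every timed protocol with $\tau\ge2$ satisfies*

$$1-R\ge\tau^{-1}e^{-C\sqrt{\log\tau}}.\tag{6}$$

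The idea of the proof is to move a single eigenvalue of $H$. The unnormalized trace of $U^*\tilde HU-H$ then changes by an amount that no protocol can alter. Without an ancilla, this change is carried by only $m+1$ vectors, so it accounts for a squared norm of order at least $1/(m+1)$. The contributions of different eigenvalues turn out to be orthogonal. The next two lemmas make this precise.

### A. A sum rule

The functional below is a form of the infinitesimal free product trace, which describes finite-rank perturbations of random matrices [16].

**Lemma 1.** *Let $a$ be a self-adjoint letter of type $i\in\{1,2\}$. For a $d\times d$ matrix $X$ over $\mathcal M$, put*

$$\lambda_a(X)=\sum_v\langle av,vX\rangle,\tag{7}$$

*where $v$ runs over an orthonormal basis of $\mathcal R_i$. The sum converges absolutely and does not depend on the basis. Moreover,*

$$\lambda_a(XY)=\lambda_a(YX),\qquad \lambda_a(c)=d\operatorname{tr}(ac)\quad\text{for every letter }c.$$

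*Proof.* Let $\mu_i$ be the spectral law associated with $\mathcal A_i$. By Eq. (4), multiplication identifies $L^2(\mu_i)\otimes\mathcal R_i$ with the Hilbert space of all rows. Right multiplication by $X$ commutes with left multiplication by $\mathcal A_i$. It therefore acts as a family of operators $\Theta_E(X)$ on $\mathcal R_i$, indexed by the energy $E$, and $\Theta_E(XY)=\Theta_E(Y)\Theta_E(X)$.

Let $X$ have entries in a single algebra $\mathcal A_l$. If $l\ne i$, then $\Theta_E(X)$ does not depend on $E$, by (P2). If $l=i$, it acts as the numerical matrix $X(E)$ on the $d$-dimensional space of constant rows, and it does not depend on $E$ on the orthogonal complement.

For general $X$, the difference $\Theta_E(X)-\Theta_{E'}(X)$ consequently has uniformly bounded rank and norm. Since $\int a\,d\mu_i=0$, the operator

$$\int a(E)\Theta_E(X)\,d\mu_i(E)=\iint a(E)\big[\Theta_E(X)-\Theta_{E'}(X)\big]\,d\mu_i(E)\,d\mu_i(E')$$

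is trace class, and Eq. (7) is its trace. The value on letters follows from the preceding paragraph. Finally,

$$\Theta_E([X,Y])-\Theta_{E'}([X,Y])=[\Theta_EY-\Theta_{E'}Y,\Theta_EX]+[\Theta_{E'}Y,\Theta_EX-\Theta_{E'}X].$$

Each commutator on the right has an entry of finite rank, so its trace vanishes. ∎

### B. Orthogonality

A *chain* is a product $x_L\cdots x_1$ of possibly rectangular matrices, where $x_1$ has $d$ columns and each $x_j$ has entries in one algebra $\mathcal A_l$. We call $l$ the type of $x_j$. In each factor we declare some columns *active*, including every column with a nonscalar entry. Let $n_i$ be the total number of active columns in factors of type $i$. Write $X_j=x_j\cdots x_1$ and $X_0=1$.

The next lemma plays the role of the martingale estimate in the O'Donnell–Servedio inequality for decision trees [17].

**Lemma 2.** *For every chain there are orthonormal families $\mathcal V_i\subset\mathcal R_i$ ($i=1,2$) of rows over $\mathcal M$, with $|\mathcal V_i|\le n_i$, such that:*

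*(a) If $v\in\mathcal R_i$ is orthogonal to $\mathcal V_i$, then all entries of $vX_j^*$ lie in $\mathcal F_i$, for every $j$. If $x_{j+1}$ has type $i$, the entries labeled by its active columns are traceless.*

*(b) Let $a_1,a_2$ be self-adjoint letters of types $1,2$. The matrices $v^*a_iv$, with $v\in\mathcal V_i$ and $i=1,2$, are pairwise orthogonal, and $\langle v^*a_iv,v^*a_iv\rangle=\|a_i\|_2^2$.*

*Proof.* Let $\mathcal K_i(j)$ be spanned by the rows $Q_i\xi$, where $\xi$ is a row of $X_{t-1}$ labeled by an active column of a type-$i$ factor $x_t$ with $t\le j$. Choose an orthonormal basis $\mathcal V_i$ of $\mathcal K_i(L)$ adapted to these increasing spaces. Each $v\in\mathcal V_i$ then has a birth time $t$, with $v\in\mathcal K_i(t)\ominus\mathcal K_i(t-1)$.

*Part (a).* The entry of $vX_j^*$ corresponding to a row $\xi$ of $X_j$ has trace $\langle\xi,v\rangle=\langle Q_i\xi,v\rangle$. This proves the second claim. The first follows by induction from (P2) and $vX_{j+1}^*=(vX_j^*)x_{j+1}^*$.

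*Part (b).* For a letter $c$ of type $l$, let $D_c\xi=Q_l(c^*\xi)$. This operator deletes a leading letter $c'$ and multiplies the rest of the word by $\langle c,c'\rangle$. It annihilates the empty word. Its adjoint is $\xi\mapsto c\,Q_l\xi$.

Let $S_i(\xi)$ be the span of all rows $D_{c_k}\cdots D_{c_1}\xi$ with $k\ge1$ and $c_k$ of type $i$. These are the tails of $\xi$ that follow a letter of type $i$. We claim that for $b\in\mathcal A_l$,

$$S_i(b\xi)\subset S_i(\xi)+\delta_{il}\,\mathbb C\,Q_i\xi.\tag{8}$$

To see this, write $\xi=\xi_0+\sum_{s\ge1}c_s\xi_s$, with orthonormal letters $c_s$ of type $l$, $\xi_0=Q_l\xi$ and $\xi_s=D_{c_s}\xi$. Then $b\xi$ is a linear combination of rows $\xi_s$ and $c\,\xi_s$, with $s\ge0$ and $c$ a letter of type $l$. We have

$$S_i(\xi_s)\subset S_i(\xi),\qquad S_i(c\,\xi_s)\subset S_i(\xi_s)+\delta_{il}\mathbb C\xi_s .$$

Since $\xi_s\in S_l(\xi)$ for $s\ge1$, Eq. (8) follows.

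By Eq. (8) and induction, $S_i(\xi)\subset\mathcal K_i(j)$ for every row $\xi$ of $X_j$. Hence a basis vector $v'$ of either family, born at time $t'$, satisfies $S_i(v')\subset\mathcal K_i(t'-1)$.

Now take $v\in\mathcal V_i$ and $v'\in\mathcal V_l$, possibly equal, labeled so that $v'$ is born no later than $v$. Then

$$v\perp S_i(v').\tag{9}$$

Split $v=\sum_kv_k$ and $v'=\sum_kv'_k$ by word length. No word of $v$ begins with type $i$, so $v_k^*a_iv_h$ consists of words of length $k+h+1$. The same holds for $v'$. We divide the terms

$$\langle v_k^*a_iv_h,\;v_{k'}'^*a_lv'_{h'}\rangle,\qquad k+h=k'+h',$$

into three groups.

* The terms with $k=k'$ sum to $\langle a_i,a_l\rangle|\langle v,v'\rangle|^2$, by Eq. (4).
* Let $k>k'$. Fix a row index, a word $y$ in that entry of $v_k^*$, and a word $y'$ in that entry of $v_{k'}'^*$. Summing over $h$, $h'$ and the column index gives $\langle ya_iv,\,y'a_lv'\rangle$. Move the $k+1$ letters of $ya_i$ to the other side, as deletions. The first $k'+1$ of them remove $y'a_l$. The remaining ones, of which the last is $D_{a_i}$, produce an element of $S_i(v')$. The result is zero by Eq. (9).
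* The terms with $k<k'$ have $h>h'$. Taking adjoints reduces them to the previous group.

This proves (b). ∎

### C. Pulse sequences

*Proof of Theorem 1.* Let $\phi=\phi(H)$ and $\psi=\psi(\tilde H)$ be nonzero self-adjoint letters, and put $\Delta=U^*\psi U-\phi$. By Lemma 1,

$$\lambda_\phi(\Delta)=-d\|\phi\|_2^2,\qquad\lambda_\psi(\Delta)=d\|\psi\|_2^2.\tag{10}$$

View $U$ as a chain with all columns active. Add a first factor $1$ of type 1 and a last factor $1$ of type 2, also with all columns active. Then $n_1=d(m+1)$ and $n_2=d(\tilde m+1)$.

Let $v\in\mathcal R_i$ be orthogonal to $\mathcal V_i$. By Lemma 2(a) and (P2), the rows $v\phi$, $vU^*$ and $vU^*\psi$ all lie in $\mathcal R_i$. The two added factors are used here. By (P1), for a letter $a$ of type $i$,

$$\langle av,v\Delta\rangle=\langle a\,vU^*,vU^*\psi\rangle-\langle av,v\phi\rangle=0 .$$

The sums in Eq. (10) therefore run only over $\mathcal V_1$ and $\mathcal V_2$, respectively. Their terms are $\langle av,v\Delta\rangle=\langle v^*av,\Delta\rangle$. Lemma 2(b), Bessel's inequality and the Cauchy–Schwarz inequality give

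$$\|U^*\psi U-\phi\|_2^2\ge\frac{\|\phi\|_2^2}{m+1}+\frac{\|\psi\|_2^2}{\tilde m+1}.\tag{11}$$

Equivalently,

$$2\int\phi\psi\,d\nu\le\frac m{m+1}\|\phi\|_2^2+\frac{\tilde m}{\tilde m+1}\|\psi\|_2^2 .$$

Optimizing over the relative scale of $\phi$ and $\psi$ gives Eq. (5). ∎

### D. Finite time

We need a version of Eq. (11) for operators that are only nearly unitary. Define the *cost* of a matrix over $\mathcal M$ as the least $n_1$ among the chains representing it. Cost is subadditive under products. It is also subadditive under sums, because

$$X+Y=\begin{pmatrix}1&1\end{pmatrix}\begin{pmatrix}X&0\\0&1\end{pmatrix}\begin{pmatrix}1&0\\0&Y\end{pmatrix}\begin{pmatrix}1\\1\end{pmatrix}.$$

**Lemma 3.** *Let $x$ be a $d\times d$ matrix such that $x$ and $x^*$ have cost at most $nd$. For self-adjoint letters $\phi,\psi$ of types $1,2$,*

$$\|x^*\psi x-\phi-\psi(xx^*-1)\|_2\ge\frac{\|\phi\|_2}{\sqrt{4n+1}}.\tag{12}$$

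*Proof.* Call the matrix on the left $X$. Its cost is at most $(4n+1)d$, and Lemma 1 gives $\lambda_\phi(X)=-d\|\phi\|_2^2$.

Apply Lemma 2 to a cheapest chain for $X$. If $v\in\mathcal R_1$ is orthogonal to $\mathcal V_1$, then $\langle\phi v,vX\rangle=\langle\phi\,vX^*,v\rangle=0$ by (P1). As before, Bessel's inequality yields $|\lambda_\phi(X)|\le d\sqrt{4n+1}\,\|\phi\|_2\|X\|_2$. ∎

*Proof of Theorem 2.* The interaction picture removes $a_0$ without changing $\nu$ or the bounds on the other controls. We may assume that $\tau$ is large, since a short protocol can be padded with zero controls.

Put $\kappa=1+\sum_l\|K_l\|$ and $\ell=\sqrt{\log\tau}$. Divide $[0,\tau]$ into $M=\lceil\kappa\tau e^\ell\rceil$ equal intervals. On each of them, truncate the Dyson series at order $D=\lceil3\ell\rceil$. The error in operator norm is at most $(\kappa\tau/M)^{D+1}\le\tau^{-3}$. The product $x$ of the truncated series thus satisfies $\|x-U\|\le1/\tau$.

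Each truncated series is a sum of at most $C_1^D$ monomials of length at most $C_1D$, with numerical $d\times d$ coefficients. Here $C_1$ depends only on the $K_l$. So $x$ and $x^*$ have cost at most $nd$, where

$$n=MC_2^D\le\tau e^{C_3\ell}.$$

For $\|\phi\|_2=\|\psi\|_2=1$, Lemma 3 gives

$$\|U^*\psi U-\phi\|_2\ge(4n+1)^{-1/2}-6/\tau .$$

The square of the left side is $2(1-\int\phi\psi\,d\nu)$, and Eq. (6) follows. ∎

## IV. Comparisons with explicit protocols and analysis

### A. Optimal pulses

If $\mu$ and $\tilde\mu$ have no atoms, the bound (5) is attained for every $m=\tilde m$, without gates or ancilla. The protocol is that of the two-level problem of Refs. [12,13].

Let $P$ and $P'$ project on the upper half of the spectrum of $H$ and the lower half of that of $\tilde H$. The singular values of $P'P$ on the range of $P$ are $\cos\theta$, with $\theta$ uniform on $[0,\pi/2]$ [14].

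We use the following result of quantum signal processing [18]. Let $p$ be a real odd polynomial of degree $2m+1$, with $|p|\le1$ on $[-1,1]$ and $|p|\ge1$ elsewhere on the real line. Then there is an alternating product $U$ of $m$ factors $e^{i\alpha_jP}$ and $m$ factors $e^{i\alpha'_jP'}$ such that $P'UP$ has singular values $|p(\cos\theta)|$.

Choose

$$p(\cos\theta)=\frac{\sin[(2m+2)\theta]}{(2m+2)\sin\theta},$$

whose mean square is $1/(2m+2)$. For $\phi=2P-1$ and $\psi=1-2P'$ we obtain

$$\int\phi\psi\,d\nu=1-4\|P'UP\|_2^2=\frac m{m+1}.$$

### B. Slow driving

**Theorem 3.** *Consider any of the three Gaussian ensembles, in the limit of Sec. II C, and fix $0<\beta<\infty$. Let the list $K_1,\dots,K_q$ contain $H$ and $\tilde H$. The infimum of the dissipated work over timed protocols, with maximally mixed ancillas allowed, obeys*

$$c_\beta\,\frac{e^{-C\sqrt{\log\tau}}}{\tau}\le W_{\min}(\tau)\le C_\beta\,\frac{\log^2\tau}{\tau}\qquad(\tau\ge2).$$

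*The infimum over sequences of $m$ pulses of each kind is $m^{-1+o(1)}$. Neither upper bound needs gates or an ancilla.*

*Proof.* The lower bounds follow from Eqs. (1), (5) and (6). For the upper bounds it suffices, by Eq. (2), to bound $\langle w^2\rangle_0$ for large $\tau$ and $m$. We use small quenches separated by random waiting times, an idea from Ref. [19].

Let $M$ be large and $\delta=\pi/2M$. Put

$$H_j=H\cos j\delta+\tilde H\sin j\delta,\qquad V_j=-H\sin j\delta+\tilde H\cos j\delta .$$

By Gaussian invariance, $H_j$ and $V_j$ are again free and semicircular. Take $U=e^{-it_MH_M}\cdots e^{-it_1H_1}$, where the $t_j$ are independent, with density proportional to $t^{-2}$ on $[1,M]$.

Define normal contractions $F_jy=\mathbb E\,e^{-it_jH_j}ye^{it_jH_j}$. Both $F_j$ and $F_j^*$ fix $H_j$. Let

$$y_j=F_j\cdots F_1H,\qquad e_j=1-\langle H_j,y_j\rangle=1-\langle H_j,y_{j-1}\rangle,$$

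with $y_0=H$ and $e_0=0$, and let $e_*=\max_je_j$. Then $\mathbb E\langle w^2\rangle_0=2e_M$. Since $H_{j-1}=H_j\cos\delta-V_j\sin\delta$,

$$e_j-e_{j-1}\le\tfrac12\delta^2+\delta|\langle V_j,y_{j-1}\rangle| .\tag{13}$$

Put $\Gamma=\langle V_j,(\delta+1-F_j^*F_j)^{-1}V_j\rangle$, which does not depend on $j$. We have $V_j\perp H_j$ and $\|y_{j-1}-H_j\|_2^2\le2e_*$. The Cauchy–Schwarz inequality, applied to $V_j$ and $y_{j-1}-H_j$, gives

$$|\langle V_j,y_{j-1}\rangle|^2\le\Gamma\big(2\delta e_*+\|y_{j-1}\|_2^2-\|y_j\|_2^2\big).$$

As $\|y_M\|_2^2\ge1-2e_*$, the sum over $j$ is at most $(\pi+2)\Gamma e_*$. Summing Eq. (13), we find

$$e_*\le\tfrac12M\delta^2+\delta\sqrt{(\pi+2)M\Gamma e_*},$$

and so $e_*\le C(1+\Gamma)/M$.

It remains to bound $\Gamma$. Let $t,t'$ be independent waiting times. By Eq. (4),

$$\Gamma=\iint\frac{d\mu(E)\,d\mu(E')}{\delta+\mathbb E\,[1-\cos((E-E')(t-t'))]}.$$

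The variable $\omega=E-E'$ has a bounded density on $[-4,4]$. For $|\omega|\ge4\pi/M$, integrating $t$ over the single period $[2\pi/|\omega|,4\pi/|\omega|]$ shows that the expectation is at least $|\omega|/8\pi$. Hence $\Gamma\le C\log M$.

The mean total duration is at most $2M\log M$. By Markov's inequality, some choice of the $t_j$ has duration at most $6M\log M$ and $\langle w^2\rangle_0\le C(\log M)/M$. Taking $M$ of order $\tau/\log\tau$ proves the bound for timed protocols.

Suzuki's product formulas of high order [20] approximate this $U$ in norm to within $1/\tau$. For any $\eta>0$ they use at most $C_\eta\tau^{1+\eta}$ factors $e^{-itH}$ and $e^{-it\tilde H}$. This gives the bound for pulses. ∎

### C. A pure ancilla

A maximally mixed ancilla of any size leaves the lower bounds unchanged. Now let the ancilla start in a pure state $|0\rangle$. It could then be used to absorb entropy, so we charge for the probability $\epsilon$ that it does not end in $|0\rangle$.

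Let $\mathcal E(m,d)$ be the infimum of $\langle w^2\rangle_0+\epsilon$, both terms taken at $\beta=0$. The infimum runs over sequences with at most $m$ pulses of each kind and ancilla dimension at most $d$. Any other fixed $\beta$ changes this quantity only by a bounded factor.

**Theorem 4.** *For the Gaussian ensembles in the limit of Sec. II C, every $\eta>0$ and all $1\le d\le m$,*

$$\frac1{17(4md+1)}\le\mathcal E(m,d)\le\frac{C_\eta}{(md)^{1-\eta}} .$$

*Proof of the lower bound.* The contraction $x=\langle0|U|0\rangle$ and its adjoint are $1\times1$ chains of cost at most $md$. They satisfy

$$\|\tilde Hx-xH\|_2^2\le\langle w^2\rangle_0,\qquad\|1-x^*x\|_2^2=\|1-xx^*\|_2^2\le\epsilon .$$

Apply Lemma 3 to $1\times1$ matrices, with $n=md$, $\phi=H$ and $\psi=\tilde H$. Since $\|H\|=\|\tilde H\|=2$, it gives

$$\langle w^2\rangle_0^{1/2}+4\sqrt\epsilon\ge(4md+1)^{-1/2}.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

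The upper bound is proved in the Appendix. In particular, about $\log_2m$ pure qubits, returned almost unchanged, reduce the mean square work from $m^{-1+o(1)}$ to $m^{-2+o(1)}$. The assumption on the ancilla in Theorem 1 therefore cannot be dropped.

## V. Conclusions

The independence of the initial and final energies in a sudden quench is the first case of a sharp inequality, $R\le m/(m+1)$. This inequality holds at large dimension for all spectra in generic relative position. For Gaussian Hamiltonians at fixed finite, nonzero temperature, the same mechanism shows that finitely many bounded control fields cannot improve the exponent of the $1/\tau$ law, even with a maximally mixed ancilla. A pure ancilla of dimension $d\le m$ acts on the mean square work, up to subpolynomial factors, like multiplying the number of pulses by $d$.

Three questions remain open. A subpolynomial gap separates the two sides of Theorem 3. Theorem 4 counts pulses, and we do not know whether a pure ancilla also helps when time is counted. Finally, we have not determined how fast $m$ or $\tau$ may grow with $N$.

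## Appendix

Here we prove the upper bound in Theorem 4. We first construct a unitary with $\langle w^2\rangle_0\le C/r^2$ for any integer $r\ge2$, and then implement it with pulses.

We use two facts from free probability. Below, $p\wedge p'$ is the projection onto the intersection of the ranges of $p$ and $p'$, and $p^\perp=1-p$.

* **(F1)** Let $p,p'$ be free projections with traces $s\le t$. Then $\operatorname{tr}(p\wedge p')=\max(s+t-1,0)$. On the range of $p$, the singular values of $p'p$ lie in $[\sqrt t-\sqrt s,\sqrt t+\sqrt s]$. Those in $(0,h]$, for $h<1$, carry trace at most $h/2$. These statements follow from the explicit law of $pp'p$ [14].
* **(F2)** Let a commutative algebra $\mathcal A$ be free from $\mathcal B$, and let $e\in\mathcal A$ be a nonzero projection. Then $e\mathcal A$ and $eW^*(e,\mathcal B)e$ are free for the trace $\operatorname{tr}/\operatorname{tr}e$, where $W^*$ denotes the generated von Neumann algebra [21, Theorem 1.2].

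### 1. The target unitary

Let $\gamma=1/16$. For $0<a<r$, let $P_a$ project on the lowest fraction $a/r$ of the spectrum of $H$. Let $\tilde P_a$ project on the lowest fraction $(a+\gamma)/r$ of the spectrum of $\tilde H$. Set $P_0=\tilde P_0=0$ and $P_r=\tilde P_r=1$. Define

$$p_a=P_a-P_{a-1},\qquad\tilde p_a=\tilde P_a-\tilde P_{a-1},\qquad L_a=\tilde P_a\wedge P_a^\perp,\qquad Y_a=\tilde P_a\wedge P_{a-1}^\perp .$$

By (F1), $\operatorname{tr}L_a=\gamma/r$ and $\operatorname{tr}Y_a=(1+\gamma)/r$ for $0<a<r$. Also $L_0=L_r=0$, $Y_r=p_r$ and $Y_1=\tilde p_1$.

Put $e=P_{a-1}^\perp$ and $s=\operatorname{tr}e$. By (F2), $p_a$ and $Y_a$ are free inside $e$. By (F1), the singular values of $Y_ap_a$ on the range of $p_a$ are at least $c/\sqrt{rs}$. For $a=r$ this is trivial. The polar part $\alpha_a$ of $Y_ap_a$ is therefore an isometry from $p_a$ onto

$$Y_a-Y_a\wedge p_a^\perp=Y_a-L_a .$$

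Working inside $\tilde P_a$ instead, the polar part $\tilde\alpha_a$ of $Y_a\tilde p_a$ is an isometry from $\tilde p_a$ onto $Y_a-L_{a-1}$.

Inside $e$, the commuting projections $L_{a-1}\le Y_a$ are free from $P_a^\perp$. A second use of (F2) shows that $L_{a-1}$ and $L_a=Y_a\wedge P_a^\perp$ are free inside $Y_a$. Hence $\|L_{a-1}L_a\|\le2\sqrt\gamma=1/2$. Define

$$U=\sum_{k\ge0}U_k,\qquad U_k=\sum_{a>k}T_{a,k},\qquad T_{a,k}=\tilde\alpha_{a-k}^*L_{a-k}\cdots L_{a-1}\alpha_a .$$

To see that $U$ is unitary, take a vector $\xi$ and set $y_{r+1}=0$ and $y_a=\alpha_a\xi+L_ay_{a+1}$. Then $U\xi$ is the orthogonal sum of the $\tilde\alpha_a^*y_a$, and

$$\|p_a\xi\|^2+\|L_ay_{a+1}\|^2=\|y_a\|^2=\|\tilde\alpha_a^*y_a\|^2+\|L_{a-1}y_a\|^2 .$$

Summing over $a$ shows that $U$ is an isometry. Since the trace is finite, $U$ is unitary.

Next, $\|T_{a,k}\|\le2^{1-k}$, and $T_{a,k}$ maps $p_a$ into $\tilde p_{a-k}$. Both windows lie in a quantile interval $I_a$ of length at most $(k+2)/r$. Let $E(u)$ be the quantile function of the semicircle law. Its derivative is square integrable, because the reciprocal of the density is integrable. The squared energy difference between the two windows is at most $\frac{k+2}r\int_{I_a}E'(u)^2du$. Summing over $a$ with weight $\operatorname{tr}p_a=1/r$ gives

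$$\|\tilde HU_k-U_kH\|_2\le C2^{-k}(k+2)/r,\qquad\text{hence}\qquad\|\tilde HU-UH\|_2\le C/r .\tag{A1}$$

### 2. Implementation

A pulse sequence *encodes* $X$ if its matrix element between the ancilla states $\langle0|$ and $|0\rangle$ is $X$. One pulse and one qubit encode any $P_a$, $p_a$, $\tilde P_a$ or $\tilde p_a$, or its complement.

A product of $k$ encoded operators needs only an extra counter of dimension $k+1$, incremented whenever the ancilla has left $|0\rangle$ after a factor [22]. An average of $k$ encoded operators needs an extra register of dimension $k$ [18].

We also use singular value transformation [18]. Let $f$ be a real polynomial of degree $D$ and definite parity, bounded by one on $[-1,1]$. Then $f$ can be applied to the singular values of an encoded $X$, with $O(D)$ uses of the encoding and its inverse and $O(1)$ extra qubits. An error $\varepsilon$ in $X$ causes an error at most $4D\sqrt\varepsilon$. For any fixed $A$, Ref. [18] supplies such polynomials, with accuracy $r^{-A}$, for three tasks:

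1. A filter equal to $1$ at $0$ and to $0$ on $[h,1]$, of degree $O(h^{-1}\log r)$.
2. Multiplication of $X$ by $g\ge1$ when $\|gX\|\le1/2$, of degree $O(g\log r)$.
3. The polar part of $X$ when its nonzero singular values are at least $h$, of degree $O(h^{-1}\log r)$.

Below, all degrees are polynomial in $r$ and the depth of nesting is bounded. Taking $A$ large therefore makes every error smaller than any prescribed power of $1/r$, and we suppress these errors. We fix an integer $J$, and write $\Lambda$ for any quantity bounded by a power of $\log r$. Constants may depend on $J$.

*Encoding $L_a$.* This projection is the kernel of $\tilde P_a^\perp P_a^\perp$ inside $P_a^\perp$. By (F1), the nonzero singular values are at least $\gamma/2r$. A filter thus encodes $L_a$ with $O(r\log r)$ pulses.

*Encoding $\alpha_a$.* We amplify in stages, as in Ref. [23]. Put $h_j=(\gamma/2r)^{j/J}$. Let $\Phi_j$ be the filter of width $h_j$ applied to $\tilde P_a^\perp e$, and let $X_j=\Phi_j\cdots\Phi_1p_a$. By (F1), $X_J=Y_ap_a$.

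Inside $e$, the spectral projection for singular values at most $h_j$ is free from $p_a$. It has trace at most $(1+\gamma)/r+h_j/2$. Therefore $\|X_j\|\le C_0\sqrt{h_j/s}$, with an absolute constant $C_0\ge1$.

Let $\zeta_j=\min(1,2C_0\sqrt{h_j/s})$, so that $\zeta_0=1$. From an encoding of $X_{j-1}/\zeta_{j-1}$ we obtain one of $X_j/\zeta_j$ as follows. We apply $\Phi_j$ and, if $\zeta_j<1$, multiply by $\zeta_{j-1}/\zeta_j\le Cr^{1/(2J)}$. The pulse counts $m_j$ satisfy

$$m_j\le Cr^{1/(2J)}\log r\,\big(m_{j-1}+r^{j/J}\log r\big).$$

By induction, $m_j\le Cr^{(j+1/2)/J}\log^2r$.

The nonzero singular values of $X_J/\zeta_J$ are bounded below by a constant. Its polar part $\alpha_a$ is thus encoded with $O(r^{1+1/J})$ pulses and $O(J)$ qubits. The same argument inside $\tilde P_a$, applied to $P_{a-1}\tilde P_a$, encodes $\tilde\alpha_a$.

*Treating windows in parallel.* Split the $r$ windows into $\lceil r/b\rceil$ groups of at most $b$ windows, where $1\le b\le r$. Let $\Pi$ be the sum of the $p_a$ in one group. We encode $U_k\Pi$ with a label register of dimension $b+1$, in three steps:

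1. An $H$-pulse adds to the label the position of $a$ in the group, or $0$ outside the group.
2. Conditionally on the label, we run the encoding of $T_{a,k}$, or of zero if the label is $0$.
3. An $\tilde H$-pulse subtracts that position on the range of $\tilde p_{a-k}$.

The conditional sequences share their pulses once they are padded to a common alternating pattern. The number of pulses therefore does not grow with $b$.

Only the terms with $k=O(\log r)$ are needed. Averaging them encodes $U\Pi/\Lambda$, with $\Lambda r^{1+1/J}$ pulses and ancilla dimension $b\Lambda$.

*Combining the groups.* Add one flag qubit and put

$$S=|1\rangle\langle0|\otimes U\Pi+|0\rangle\langle1|\otimes\Pi U^* .$$

The operator $S+1-S^2$ is unitary, and we can encode it divided by $\Lambda$. Taking the polar part implements this unitary and returns all the other registers to $|0\rangle$, so that they can be reused.

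The operators $S$ of different groups have orthogonal supports. The product of these unitaries therefore maps $|0\rangle\xi$ to $|1\rangle U\xi$, and we flip the flag back. By Eq. (A1),

$$\langle w^2\rangle_0+\epsilon\le C/r^2,$$

using $\Lambda r^{2+1/J}/b$ pulses and ancilla dimension $b\Lambda$.

*Choice of parameters.* We may assume that $\eta<1$ and that $m$ is large. If $d\le m^{\eta/2}$, the sequence without ancilla from Sec. IV B already gives the claim.

Otherwise, take $r=\lfloor(md)^{(1-\eta)/2}\rfloor$, and let $b\le r$ be the largest integer for which the ancilla has dimension at most $d$. Then $b=r$ or $b\ge d/\Lambda$. The number of pulses is accordingly at most $\Lambda r^{1+1/J}$ or $\Lambda r^{2+1/J}/d$. Since $d\le m$, both are at most $m$ when $J$ is large enough in terms of $\eta$. Thus $\mathcal E(m,d)\le C_\eta(md)^{-1+\eta}$. ∎
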